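# NeST: The Optimal Trade-off between Samples, Rounds and Bits in Decentralized Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much communication $n$ agents need to find an $\epsilon$-stationary point of a smooth non-convex function on $\mathbb R^d$ within a given time $\tau$, when each agent evaluates at most one stochastic gradient per unit time. One formula gives the number of rounds and the number of bits for every $\tau$, every modulus of continuity of the gradient noise, and every modulus of data heterogeneity. The lower bound holds in high dimension for arbitrary randomized, interactive protocols and arbitrary encodings. The Nested Sampling Teams algorithm (`NeST`) matches it up to logarithmic factors and $O(1)$ vectors per agent. It does so on every connected graph for i.i.d. data, and on every graph of polylogarithmic diameter for non-i.i.d. data.

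Under mean square smoothness with i.i.d. data, the trade-off is *time $\times$ bits $\approx dL^2\Delta^2/\epsilon^4$*, where $L$ is the smoothness constant and $\Delta$ is the initial gap. A linear speedup therefore costs $\widetilde\Theta(d/\epsilon)$ bits per agent. If the noise is only Hölder continuous with exponent at most $1/2$, the cost rises to $\widetilde\Theta(d/\epsilon^2)$. With such noise and non-i.i.d. data, no protocol is optimal in both time and bits.

## 1 Introduction

A network of $n$ agents can draw samples $n$ times faster than one agent, but it must communicate to benefit from them. Two remedies for this cost are common: compressing messages, and sending them less often. Yau and Wai (2023) showed that compression is compatible with the best possible sampling rate. Under mean square smoothness, their `DoCoM` algorithm needs $O(1/(n\epsilon^3))$ iterations for small $\epsilon$, each with $O(1)$ gradient evaluations per agent.

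This does not tell us how little communication suffices for that rate. Yau and Wai also leave the effect of less frequent communication to future work. They report that the advantage of `DoCoM` narrows on LeNet-5, and they suspect that non-smoothness is the cause. These points lead to one question:

> *How many rounds and bits are needed to reach a stationary point with a prescribed speedup, and how does the answer depend on the noise and the data?*

We answer it as follows.

- We give a formula for the number of agents that must cooperate at each length scale of the problem. It determines the optimal rounds and bits for every time budget (Theorem 3.1).
- We prove the lower bound without restricting the compressor or the update rule, and with arbitrary reuse of samples. The hard instance forces the agents to solve many $\Theta(d)$-dimensional estimation problems, one after another, inside a single copy of $\mathbb R^d$.
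- We attain the bound with `NeST`, in which small teams correct the gradient estimate often and large teams correct it rarely. It sends only dense vectors of logarithmic precision. Wherever the bounds match, no other form of compression can save more than logarithmic factors in the worst case.
- We compute the price of a linear speedup in the standard settings (Table 1). We also show that time and bits cannot always be optimized together (Corollary 3.3).

**Table 1: Communication needed for a linear speedup.** Here $L=\Delta=\sigma=1$, $n$ is large with $n\le 1/\epsilon$, and logarithms are omitted. The noise is $\alpha$-Hölder in mean square, so $\alpha=1$ is mean square smoothness. Data are $\lambda$-similar if $\nabla f_i-\nabla f$ is $\lambda$-Lipschitz, and $\lambda=2$ allows arbitrary $1$-smooth $f_i$. We write $h_*=\max\{\epsilon,n^{-1/(2\alpha-1)}\}$. Bits are averaged over agents. The last four rows are both upper and lower bounds.

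| Result | Setting | Time | Rounds | Bits per agent $/\,d$ |
|---|---|---|---|---|
| `DoCoM` guarantee, with sparsification | $\alpha=1$, $\lambda=2$ | $\frac1{n\epsilon^3}$ at best | $\frac1{n\epsilon^3}$ at best | $\epsilon^{-5/2}$ at best |
| `CE-LSGD` (Patel et al., 2022) | $\alpha=1$, $\lambda$-similar | $\frac1{n\epsilon^3}$ | $\frac n\epsilon+\frac\lambda{\epsilon^2}$ | $\frac n\epsilon+\frac\lambda{\epsilon^2}$ |
| **This paper** | $\alpha=1$, i.i.d. | $\frac1{n\epsilon^3}$ | $\frac n\epsilon$ | $\frac1\epsilon$ |
| **This paper** | $\alpha=1$, $\lambda$-similar | $\frac1{n\epsilon^3}$ | $\frac n\epsilon+\frac\lambda{\epsilon^2}$ | $\frac1\epsilon+\frac{\lambda}{\sqrt n\,\epsilon^2}$ |
| **This paper** | $\frac12<\alpha<1$, i.i.d. | $\frac1{n\epsilon^3}$ | $\frac1{\epsilon h_*}$ | $\frac1{\epsilon h_*^{2-2\alpha}}$ |
| **This paper** | $\alpha\le\frac12$, $0\le\lambda\le2$ | $\frac1{n\epsilon^{4-2\alpha}}$ | $\frac1{\epsilon^2}$ | $\frac1{\epsilon^2}$ |

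**Related Works.** For one agent, Arjevani et al. (2023) proved that $\epsilon^{-4}$ samples are necessary under bounded variance, and $\epsilon^{-3}$ under mean square smoothness. The latter rate is attained by variance reduction (Fang et al., 2018; Zhou et al., 2018; Cutkosky and Orabona, 2019). Tyurin and Richtárik (2023) combined it with compression at an uplink cost of $d/(\sqrt n\epsilon^2)$ per agent. Tyurin et al. (2024) and Begunov and Tyurin (2026) gave methods that trade local sampling against compression.

Woodworth et al. (2021) determined the trade-off between rounds and local computation for convex problems. In the non-convex case with $R$ rounds of $K$ local steps, the guarantees of Murata and Suzuki (2021) and Patel et al. (2022) contain a term $L\Delta/(\sqrt KR)$. The corresponding term in the lower bound of Patel et al. is $L\Delta/(KR)$. Corollary 3.2 closes this gap in the regime where one agent alone is too slow.

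The lower bounds for compressed non-convex optimization of Huang et al. (2022) and Tyurin (2025; 2026) concern restricted classes of algorithms or compressors. Bounds for arbitrary encodings are known for mean estimation (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020), and Kim (2026) transfers such bounds to quadratic objectives.

We use several existing ideas. Nested reference points are due to Zhou et al. (2018), and a binary tree version appears in Asi et al. (2021). Our batch sizes follow the multilevel Monte Carlo rule (Giles, 2008). Our hard function builds on the chains of Carmon et al. (2020) and Arjevani et al. (2023). Peng et al. (2026) use blockwise radial maps, threshold gates and directions hidden weakly across all components to bound finite-sum query complexity, and we use these devices too. The Fisher information step in Lemma 3.6 is from Barnes et al. (2020). Its combination with a log-Sobolev inequality follows Aras et al. (2019).

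**Notations.** $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive universal constants, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors. We write $[x]_\mu$ for $x\in\mathbb R^d$ with each coordinate rounded toward zero to a multiple of $\mu/\sqrt d$. Thus $\|[x]_\mu\|\le\|x\|$ and $\|[x]_\mu-x\|\le\mu$.

## 2 Problem Setup & Background

There are $n\ge2$ agents on a connected undirected graph. They seek a near-stationary point of
$$f(\theta)=\frac1n\sum_{i=1}^nf_i(\theta),\qquad\theta\in\mathbb R^d.$$
Agent $i$ has its own sequence of i.i.d. samples $\zeta$, independent of those of the other agents. It accesses $f_i$ through stochastic gradients $\nabla f_i(\theta;\zeta)$.

A *modulus* is a non-negative, non-decreasing, concave function on $(0,\infty)$. Every modulus $\omega$ satisfies
$$\omega(h')\ge\omega(h)\min\{1,h'/h\}.\tag{1}$$

**Assumption 2.1.** The gradient $\nabla f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\|\nabla f_i(0)\|\le G_0$ for all $i$.

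**Assumption 2.2.** The noise $e_i(\theta;\zeta)=\nabla f_i(\theta;\zeta)-\nabla f_i(\theta)$ has mean zero and $\mathbb E\|e_i(\theta;\zeta)\|^2\le\sigma^2$. For a modulus $\omega\le2\sigma$ and all $\theta\ne\theta'$,
$$\mathbb E\|e_i(\theta;\zeta)-e_i(\theta';\zeta)\|^2\le\omega(\|\theta-\theta'\|)^2.$$

**Assumption 2.3.** For a modulus $\nu$, all $i$ and all $\theta\ne\theta'$,
$$\|\nabla(f_i-f)(\theta)-\nabla(f_i-f)(\theta')\|\le\nu(\|\theta-\theta'\|).$$

The mean square smooth setting of Yau and Wai corresponds, up to a constant factor in $L$, to $\omega(h)=\min\{Lh,2\sigma\}$ and $\nu(h)=2Lh$. Bounded variance alone is $\omega\equiv2\sigma$, and i.i.d. data give $\nu\equiv0$.

Losses with kinks lead to intermediate moduli. For example, suppose that sample gradients are bounded by $G$ and satisfy $\mathbb E\|\nabla f_i(\theta;\zeta)-\nabla f_i(\theta';\zeta)\|\le L\|\theta-\theta'\|$. Then one may take $\omega(h)=\min\{\sqrt{2GLh},2\sigma\}$.

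**Protocols.** Time proceeds in ticks. In a tick, each agent may evaluate one stochastic gradient, at any point and with any of its old or new samples. A communication *round* may follow any tick. It can be arbitrarily interactive, may use multi-hop routes, and takes no ticks. Local computation and private and public randomness are free.

For the lower bound, all bits are written on a public blackboard, so the bound applies to every graph. As is standard, the blackboard and the public randomness determine whether a round occurs, who writes the next bit, and when the round ends. For the upper bound, we charge each bit on every edge that it crosses.

A protocol has *budget* $(\tau,R,B)$ if every run uses at most $\tau$ ticks, $R$ rounds and $B$ bits in total. It is *$\epsilon$-accurate* if agent 1 outputs $\widehat\theta$ with $\mathbb E\|\nabla f(\widehat\theta)\|\le\epsilon$ on every instance satisfying Assumptions 2.1–2.3.

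**DoCoM and Local Updates.** For `DoCoM`, time is proportional to the number of iterations, and hence to the per-agent sample complexity. Suppose that it keeps a fraction $\delta$ of the coordinates in each message. With the other parameters set to one, its iteration bound is at least $\max\{1/(n\epsilon^3),\,n/(\delta^2\epsilon^2)\}$. Multiplying by $\delta d$ and taking the geometric mean gives the entry $d\epsilon^{-5/2}$ in Table 1. Local-update methods such as `CE-LSGD` use fewer rounds, but their guarantee in Table 1 has all agents speak in each round.

## 3 Proposed NeST Algorithm

Assume $\Lambda:=L\Delta/\epsilon^2\ge2$, and put $J=\lceil\log_2\Lambda\rceil$, $T=2^J$ and $\mathcal K=\{2,4,\dots,T\}$.

A descent path with slope $\epsilon$ has length at most $\Delta/\epsilon$. Cut it into $k$ segments, and suppose that the change of the gradient along each segment must be estimated to accuracy $\epsilon$. Define
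$$h_k=\frac{\Delta}{k\epsilon},\qquad W_k=\frac{k\,\omega(h_k)^2}{\epsilon^2},\qquad H_k=\frac{\nu(h_k)^2}{\epsilon^2}.$$
Averaging out the noise takes about $W_k$ samples in total. Averaging out the heterogeneity takes about $H_k$ agents per segment. Given time $\tau$, this suggests the team size
$$N_k=\min\{n,\;W_k/\tau+H_k\}.\tag{2}$$
Communication should be needed at the scales where $N_k>1$. With all maxima over $k\in\mathcal K$ and $\max\emptyset=0$, set
$$R^\star(\tau)=\max\{k:N_k>1\},\qquad M^\star(\tau)=\max\{kN_k:N_k>1\},\tag{3}$$
$$\tau^\star=\max\Big\{T,\ \frac{\sigma^2}{n\epsilon^2},\ \max_k\frac{W_k}{n}\Big\}.$$

`NeST` handles all scales together, with agent 1 as the leader. Level $k$ is *solo* if $k>R^\star(\tau)$. Its team is then the leader alone, and $n_k=1$. At any other level, the team has
$$n_k=\min\{n,\lceil J\max\{1,N_k\}\rceil\}$$
members. If $\nu\equiv0$, these are the $n_k$ agents closest to the leader. Otherwise they form a fresh, uniformly random subset drawn with public randomness.

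With $x_k=\sqrt{W_k/n_k}$ and $\bar x=\sum_kx_k$, the batch sizes are
$$b_0=1+\lfloor\sigma^2/(n\epsilon^2)\rfloor,\qquad b_k=1+\lfloor\bar xx_k/k\rfloor .$$
Put $V=G_0+2\sigma+L\Delta/\epsilon+\nu(\Delta/\epsilon)$. Let $\mathcal P$ be the projection onto the centered ball of radius $(J+1)V^2/\epsilon$, and let $\mathcal Q(x)=[\mathcal P(x)]_{\epsilon/(J+1)}$.

For $1\le t<T$, define $k(t)\in\mathcal K$ so that $T/k(t)$ is the largest power of two dividing $t$. Let $p(t)=t-T/k(t)$. Each level $k$ occurs for exactly $k/2$ values of $t$.

> **Algorithm 1 (`NeST`).**
>
> 1. Set $\eta=\Delta/(T\epsilon)$ and $\theta^0=0$. Every agent $i$ averages $b_0$ stochastic gradients at $0$ to obtain $X_i^0$. The leader collects $g^0=\frac1n\sum_i\mathcal Q(X_i^0)$.
> 2. For $t=1,\dots,T-1$, with $k=k(t)$:
>    - *Update.* The leader sets $\theta^t=\theta^{t-1}-\big[\eta g^{t-1}/\|g^{t-1}\|\big]_{\eta/2}$, where $0/0=0$.
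>    - *Call.* It sends $\theta^t$ and $\theta^{p(t)}$ along a tree to a level-$k$ team $\mathcal T^t$.
>    - *Sample.* Each $i\in\mathcal T^t$ averages $\nabla f_i(\theta^t;\zeta)-\nabla f_i(\theta^{p(t)};\zeta)$ over $b_k$ fresh samples to obtain $X_i^t$.
>    - *Aggregate.* Summing along the tree, the leader forms $g^t=g^{p(t)}+\frac1{n_k}\sum_{i\in\mathcal T^t}\mathcal Q(X_i^t)$.
> 3. The leader broadcasts a uniformly chosen iterate among $\theta^0,\dots,\theta^{T-1}$.

### 3.1 Main Results

Let $\ell=\log(nV/\epsilon)$. Let $\Gamma=1$ if $\nu\equiv0$, and let $\Gamma$ be the diameter of the graph otherwise.

> **Theorem 3.1.** There are universal constants $c,C>0$ such that the following holds under Assumptions 2.1–2.3, for all moduli $\omega,\nu$.
>
> **(a) Upper bound.** For every $\tau>0$ and every $d$, `NeST` is $21\epsilon$-accurate. It uses at most $2R^\star(\tau)+2$ rounds and
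> $$O\big(d\ell\,[\,n+J^2\Gamma M^\star(\tau)\,]\big)$$
> bits. Its time is
> $$O\Big(J^2\tau+T+\frac{\sigma^2}{n\epsilon^2}+\frac1n\Big(\sum_{k\in\mathcal K}\sqrt{W_k}\Big)^2\Big),\tag{4}$$
> which is $O(J^2\tau)$ whenever $\tau\ge\tau^\star$.
>
> **(b) Lower bound.** Let $\tau\ge1$, $d\ge CT\log(n\tau T)$ and $G_0\ge\sqrt n\,\epsilon$. Every $c\epsilon$-accurate protocol with budget $(\tau,R,B)$ satisfies
> $$\tau\ge\tau^\star,\qquad R\ge\tfrac14R^\star(\tau),\qquad B\ge c\,d\,M^\star(\tau).$$

The proof is in Section 3.2. When $\Gamma$ is polylogarithmic, one protocol nearly minimizes both rounds and bits for a given time. The real trade-off is between time and communication, and we now describe it in the main cases. In what follows, $G_0$ is taken large enough for part (b). It enters the upper bounds only through $\ell$.

**Mean Square Smoothness.** Let $\tau_1=L\Delta\sigma/\epsilon^3$, the leading term of the single-agent complexity.

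> **Corollary 3.2.** Let $\omega(h)=\min\{Lh,2\sigma\}$, $\nu\equiv0$ and $\sigma\le L\Delta/\epsilon$. There are universal constants $c_1,C_1>0$ such that the following holds on every connected graph for
> $$C_1(\Lambda+\tau_1/n)\le\tau\le c_1\tau_1 .$$
> In the dimensions of Theorem 3.1(b), every $\epsilon$-accurate protocol with budget $(\tau,R,B)$ has
> $$\tau R=\Omega\Big(\frac{L^2\Delta^2}{\epsilon^4}\Big),\qquad\tau B=\Omega\Big(\frac{d\,L^2\Delta^2}{\epsilon^4}\Big).$$
> Conversely, accuracy $\epsilon$ is attained in time $\tau$ with $\widetilde O(\Lambda^2/\tau)$ rounds and $\widetilde O(d(n+\Lambda^2/\tau))$ bits.

The proof is at the end of Section 3.2. For large $n\le\sigma/\epsilon$, a linear speedup $\tau=\Theta(\tau_1/n)$ therefore costs $\widetilde\Theta(dL\Delta/(\sigma\epsilon))$ bits per agent. Up to logarithms, this is $n$ times less than the guarantee of `CE-LSGD`.

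With $\tau=KR$, the bound on rounds reads $\epsilon^2=\Omega(L\Delta/(\sqrt KR))$. So the $\sqrt K$ in the known upper bounds is necessary in this regime.

**Impact of Heterogeneity.** If $\nu(h)=\lambda h$ with $\lambda\le2L$, then $H_k=(\lambda\Delta/(k\epsilon^2))^2$. This exceeds $1$ for $k<\lambda\Delta/\epsilon^2$. The product $k\min\{n,H_k\}$ is largest near $k=\lambda\Delta/(\sqrt n\epsilon^2)$.

Heterogeneity thus contributes order $\lambda\Delta/\epsilon^2$ rounds and $\sqrt n\,\lambda\Delta/\epsilon^2$ vectors, up to $O(1)$ rounds and $O(n)$ vectors. For $\lambda=2L$, these terms dominate $\Lambda^2/\tau$ at every $\tau\ge\tau^\star$. Hence in the setting of Yau and Wai, on graphs of polylogarithmic diameter, all three resources can be nearly minimized at once.

**Rough Noise.** Let $L=\Delta=\sigma=1$ and $\omega(h)=\min\{h^\alpha,1\}$. Then
$$W_k=\epsilon^{-3}\min\{h_k^{2\alpha-1},h_k^{-1}\},$$
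and the smallest $h_k$ is of order $\epsilon$.

For $\alpha>1/2$ and $\tau=1/(n\epsilon^3)$, we have $W_k/\tau=nh_k^{2\alpha-1}$ when $h_k\le1$. Teams are needed only down to the scale $h_*$ of Table 1, and substituting it into (3) gives that row. For $\alpha\le1/2$, the finest scale needs as many samples as any other, with the following consequence.

> **Corollary 3.3.** In this setting, let $\alpha\le1/2$, $\nu(h)=2h$ and $1\le S\le n\le1/\epsilon$. For the time $\tau=\epsilon^{-4+2\alpha}/S$,
> $$M^\star(\tau)=\Theta\big((\sqrt n+S)/\epsilon^2\big).$$

Here $S$ is the speedup over one agent, up to logarithms. On a complete graph in high dimension, stationarity alone costs $\widetilde\Theta(\sqrt n\,d/\epsilon^2)$ bits. Every protocol with that budget has speedup $\widetilde O(\sqrt n)$. A linear speedup requires $\widetilde\Theta(nd/\epsilon^2)$ bits, as many as minibatch SGD with dense messages.

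### 3.2 Proof of Theorem 3.1

We state four lemmas and derive the theorem from them. Their proofs are in Appendix A.

**Upper Bound.** The leader's estimate is accurate at every iteration.

**Lemma 3.4.** For $0\le t<T$, we have $\mathbb E\|g^t-\nabla f(\theta^t)\|\le6\epsilon$.

Define $\theta^T$ by one more update. The step $\theta^t-\theta^{t+1}$ has norm at most $\eta\le\epsilon/L$. Its inner product with $g^t$ is at least $\eta\|g^t\|/2$. By smoothness,
$$f(\theta^{t+1})\le f(\theta^t)-\frac\eta2\|\nabla f(\theta^t)\|+\frac{3\eta}2\|g^t-\nabla f(\theta^t)\|+\frac{\eta\epsilon}2 .$$
Summing over $t$ and using $\eta T=\Delta/\epsilon$ gives $\frac1T\sum_t\mathbb E\|\nabla f(\theta^t)\|\le2\epsilon+18\epsilon+\epsilon=21\epsilon$.

The time is $b_0+\sum_kkb_k\le b_0+2T+\bar x^2$. Since $n_k\ge\min\{n,W_k/\tau\}$, we have $x_k\le\sqrt\tau+\sqrt{W_k/n}$. This proves (4).

At most $R^\star(\tau)$ iterations are not solo, and each needs two rounds. Initialization and output need one round each.

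By a volume comparison, a ball of radius $r$ contains at most $(5(1+r/\mu))^d$ points of $(\mu/\sqrt d)\mathbb Z^d$. So every iterate and every partial sum can be sent exactly in $O(d\ell)$ bits. A team is joined to the leader by a tree with at most $\Gamma n_k$ edges. For $k\le R^\star(\tau)$,
$$kn_k\le2Jk\max\{1,N_k\}\le2JM^\star(\tau).$$
Summing over at most $J$ levels, and adding $O(n)$ messages for initialization and output, proves part (a).

**Hard Function.** Fix $k\in\mathcal K$. Let $d_0=\lceil200\ln(8k(n\tau+1))\rceil$ and $D=d-kd_0$. If the constant in the dimension condition is large enough, then $D\ge d/2$. Write
$$x=(r,y_1,\dots,y_k)\in\mathbb R^D\times(\mathbb R^{d_0})^k.$$

The function depends on *keys* $u_j\in\mathbb R^D$ and unit vectors $v_j\in\mathbb R^{d_0}$, called *passwords*. Aligning $r$ with the key $u_j$ reveals $v_j$. Storing $v_j$ in $y_j$ then exposes a noisy hint about $u_{j+1}$. All keys share the block $r$, so each of them can have dimension of order $d$.

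Let $\chi(z)=z/\sqrt{1+\|z\|^2}$ and $\phi(t)=\max\{t-0.1,0\}^3$. Fix a non-decreasing $C^2$ function $\psi$ with $\psi=0$ on $(-\infty,0.2]$, $\psi=1$ on $[0.8,\infty)$, and $\psi'\le3$. Put
$$s_j=\langle\chi(r),u_j\rangle,\quad t_j=\langle\chi(y_j),v_j\rangle,\quad q_j=\psi(t_j),\quad w_j=(1-q_j)\prod_{l<j}q_l .$$
The weights $w_j$ smoothly select the first missing password. For $\xi=(\xi_1,\dots,\xi_k)\in(\mathbb R^D)^k$, define
$$F_0=\tfrac12\|x\|^2-10^6\sum_j\phi(t_j),\qquad U_\xi=-300\sum_jw_j\langle\chi(r),\xi_j\rangle,$$
$$P=-300\sum_jw_j\,\psi(s_j)(1+t_j),\qquad F=F_0+U_u+P.\tag{5}$$

**Lemma 3.5.** There is a universal $C_0\ge1$ such that the following holds whenever all $\|u_j\|\in[0.9,1.1]$.

1. $F(0)-\inf F\le C_0k$, $\|\nabla F(0)\|\le C_0$, and $\|\nabla^2F\|\le C_0$ everywhere.
2. The value, gradient and Hessian of $P$ are bounded in norm by $C_0$. Those of $U_\xi$ are bounded by $C_0\max_j\|\xi_j\|$.
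3. If $\|\nabla F(x)\|\le1$, then $t_j>0.9$ for all $j$.

**Hard Instances.** Independently draw $u_j\sim\mathcal N(0,I/D)$, and draw $v_j$ uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Set
$$\gamma=10^{-7}C_0^{-3},\qquad a=\gamma\epsilon,\qquad n_0=2\cdot10^5C_0^2.$$
Below, $\xi$ and $\xi^1,\dots,\xi^n$ have independent blocks with law $\mathcal N(0,\kappa^2I/D)$. We use three families. In each, a listed function $\Phi$ stands for $\theta\mapsto ah_k\Phi(\theta/h_k)$.

- **Family I (noise).** Every agent has the objective $F$ and the sample functions $F+U_\xi$, with $\kappa=\omega(h_k)/(4C_0a)$.
- **Family II (heterogeneity).** This is used when $N_k>1$, $H_k\ge N_k/2$ and $n\ge n_0$. Agent $i$ has exact gradients of $F+U_{\xi^i}$, with $\kappa^2=\min\{4\cdot10^4N_k,\ n/(5C_0^2)\}$.
- **Family III (few agents).** This is used when $N_k>1$, $H_k\ge N_k/2$ and $n<n_0$. Agents 1 and 2 have exact gradients of $F_0+nU_u$ and $F_0+nP$, respectively. The others have $F_0$.

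In Families I and II, finding a key is a distributed estimation problem. It is enough for *any* agent to guess it, so we need a bound that covers all their guesses together.

**Lemma 3.6.** Let $u\sim\mathcal N(0,I/D)$. Given $u$, let each of $n$ agents independently hold $m$ independent vectors with law $\mathcal N(u,\kappa^2I/D)$. The agents run a blackboard protocol with at most $\beta$ bits. Each agent then lists $Q$ vectors in the unit ball, using its own data and the blackboard. Let $Z$ be the maximum of $0$ and all inner products of listed vectors with $u$. Then
$$(\mathbb EZ)^2\le\frac{2m}{\kappa^2}\Big(1+\min\Big\{n,\frac\beta D\Big\}\Big)+\frac{6\ln(2nQ)}D .$$

The keys must be found in order. A typical key therefore receives only $O(\tau/k)$ ticks and $O(B/k)$ bits, and it receives no bits if there are too few rounds.

**Lemma 3.7.** Under the hypotheses on $d$ and $G_0$ in Theorem 3.1(b), consider an $(a/5)$-accurate protocol with budget $(\tau,R,B)$. Let $\beta=0$ if $R\le k/4$, and $\beta=4B/k$ otherwise. Then $\tau\ge k$. Moreover, each applicable family gives the corresponding inequality:
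$$\text{(I)}\ \ 1+\min\Big\{n,\frac\beta D\Big\}\ge\frac{10^{-4}\kappa^2k}{4\tau},\qquad\text{(II)}\ \ 1+\frac\beta D\ge10^{-4}\kappa^2,\qquad\text{(III)}\ \ \beta\ge\frac D{100}.$$

**Lower Bound.** Take $c\le\gamma/5$. Lemma 3.7 with $k=T$ gives $\tau\ge T$. The right side of (I) equals $10^{-4}W_k/(64C_0^2\gamma^2\tau)$, which is at least $4W_k/\tau$. Hence $\tau\ge W_k/n$ for every $k$.

For the remaining term of $\tau^\star$, give all agents the sample functions $\frac L2\|\theta\|^2+(\pm a+\zeta)\theta_1$, where $\zeta\sim\mathcal N(0,\sigma^2)$. Both signs satisfy the assumptions. Suppose that $n\tau<\sigma^2/\epsilon^2$. Then the two laws of the execution have Kullback–Leibler divergence at most $2\gamma^2$, and hence total variation distance at most $\gamma$. No point has gradient norm below $a$ for both signs. So for one sign the expected gradient norm is at least $a(1-\gamma)/2>c\epsilon$, a contradiction. Thus $\tau\ge\tau^\star$.

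Now fix any $k$ with $N_k>1$. By (2), one of the following cases applies.

- If $W_k/\tau\ge N_k/2$, then (I) gives $\beta/D\ge2N_k-1>N_k$.
- If $H_k\ge N_k/2$ and $n\ge n_0$, then $\kappa^2\ge\max\{4\cdot10^4,\ N_k/(5C_0^2)\}$ in Family II. So (II) gives $\beta/D\ge10^{-5}N_k/C_0^2$.
- If $H_k\ge N_k/2$ and $n<n_0$, then (III) gives $\beta/D\ge N_k/(100n_0)$.

In each case $\beta=\Omega(dN_k)$, and in particular $\beta>0$. Therefore $R>k/4$ and $B=k\beta/4=\Omega(dkN_k)$. Maximizing over $k$ proves part (b). ∎

**Proof of Corollary 3.2.** Here $W_k=\min\{\Lambda^2/k,\ 4k\sigma^2/\epsilon^2\}$, and the two expressions cross at $k_0=\Lambda\epsilon/(2\sigma)$. Summing two geometric series gives $(\sum_k\sqrt{W_k})^2=O(\tau_1)$. Also $\sigma^2/\epsilon^2\le\tau_1\le\Lambda^2$, and $R^\star(\tau)\le M^\star(\tau)\le\Lambda^2/\tau$. The upper bound follows from part (a), applied with $\epsilon/21$ and a small constant multiple of $\tau/J^2$.

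Conversely, suppose that $\Lambda\le\tau\le\min\{\tau_1,\Lambda^2/4\}$. Take a power of two $k\in[\Lambda^2/(2\tau),\Lambda^2/\tau)$. Then $k\in\mathcal K$ and $k\ge k_0$, so $W_k>\tau$. Hence $M^\star(\tau)\ge R^\star(\tau)\ge\Lambda^2/(2\tau)$. Apply this calculation and part (b) with $\epsilon/c$ in place of $\epsilon$, which is valid if $c_1$ is small enough. ∎

**Proof of Corollary 3.3.** Since $h_k>\epsilon/2$, we have $H_k>1$ at every level. Moreover $\max_kW_k=W_T=\Theta(\epsilon^{-4+2\alpha})$. Hence $\max_kk\min\{n,W_k/\tau\}=\Theta(S/\epsilon^2)$. Also $\max_kk\min\{n,H_k\}=\Theta(\sqrt n/\epsilon^2)$. The quantity $M^\star(\tau)$ lies between the larger of these two maxima and their sum. ∎

## 4 Conclusions

The team sizes (2) govern the trade-off between sampling time, rounds and bits. Four limitations remain. The bounds differ by logarithmic factors and by $O(1)$ vectors per agent. The lower bound requires high dimension, and it concerns the classes in Section 2 rather than any particular network architecture. For non-i.i.d. data on graphs of large diameter, the bit bounds can differ by the diameter. Finally, `NeST` uses a leader and knowledge of the graph, and we do not know whether a gossip algorithm can attain the same trade-off.

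## A Missing Proofs from Section 3.2

### A.1 Proof of Lemma 3.4

Fix $t\ge1$ and let $k=k(t)$. Condition on the past and on the team. Since $\|\theta^t-\theta^{p(t)}\|\le\eta T/k=h_k$, the vector $X_i^t$ has variance at most $\omega(h_k)^2/b_k$. Its mean is
$$\nabla f(\theta^t)-\nabla f(\theta^{p(t)})+\delta_i^t,\qquad\delta_i^t=\nabla(f_i-f)(\theta^t)-\nabla(f_i-f)(\theta^{p(t)}).$$
Here $\|\delta_i^t\|\le\nu(h_k)$, $\sum_{i=1}^n\delta_i^t=0$, and $\mathbb E\|X_i^t\|^2\le V^2$.

Projection onto a ball of radius $r$ moves $x$ by at most $\|x\|^2/r$. So $\mathcal P$ changes the mean by at most $\epsilon/(J+1)$. Being $1$-Lipschitz, it does not increase the variance. Accounting for rounding as well,
$$\mathcal Q(X_i^t)=\nabla f(\theta^t)-\nabla f(\theta^{p(t)})+\delta_i^t+Y_i^t+E_i^t,\qquad\|E_i^t\|\le\frac{2\epsilon}{J+1}.$$
The $Y_i^t$ are conditionally independent and centered, with variance at most $\omega(h_k)^2/b_k$. Similarly, $g^0-\nabla f(0)$ is a centered vector of variance at most $\epsilon^2$, plus a remainder of norm at most $2\epsilon/(J+1)$.

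Expand $g^t-\nabla f(\theta^t)$ along the path $t,p(t),p(p(t)),\dots,0$. The levels strictly decrease along this path. There are three kinds of terms.

*Remainders.* These contribute at most $2\epsilon$ in total.

*Heterogeneity at solo levels.* Solo levels form an initial segment of the path, so their terms $\delta_1^s$ telescope. Let $k'$ be the smallest solo level. The endpoints of the segment are at distance at most $2h_{k'}$. Since $N_{k'}\le1<n$, we have $\nu(h_{k'})\le\epsilon$. The contribution is thus at most $\nu(2h_{k'})\le2\epsilon$.

*Martingale differences.* All remaining terms are orthogonal in $L^2$. The noise at level $k$ has variance at most
$$\frac{\omega(h_k)^2}{n_kb_k}=\frac{\epsilon^2x_k^2}{kb_k}\le\frac{\epsilon^2x_k}{\bar x},$$
and it vanishes if $\bar x=0$. These variances sum to at most $\epsilon^2$.

At a level that is not solo, the team average of the $\delta_i^s$ vanishes if $\nu\equiv0$ or $n_k=n$. Otherwise the team is uniformly random and $n_k\ge JH_k$. The average is then centered, with variance at most $\nu(h_k)^2/n_k\le\epsilon^2/J$.

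Including initialization, the total variance is at most $3\epsilon^2$. The expected error is therefore at most $(4+\sqrt3)\epsilon\le6\epsilon$. ∎

### A.2 Proof of Lemma 3.5

**Parts 1 and 2.** The map $\chi$ and its first two derivatives are bounded independently of the dimension. The same then holds for $s_j$ and $t_j$. We claim that it also holds for the map $x\mapsto w$, with values measured in $\ell_1$.

Let $A_j=\prod_{l<j}q_l$, and for $i<j$ let $A_{ij}=\prod_{l<j,\,l\ne i}q_l$. The vector $w$ is multilinear in $q$, and
$$\|w\|_1\le1,\qquad\|\partial_{q_j}w\|_1\le2A_j,\qquad\|\partial_{q_i}\partial_{q_j}w\|_1\le2A_{ij}.\tag{6}$$
Consider independent trials with success probabilities $q_j$. Summing over the position of the first failure, or of the first two failures, gives
$$\sum_j(1-q_j)A_j\le1,\qquad\sum_{i<j}(1-q_i)(1-q_j)A_{ij}\le1.\tag{7}$$

Since $1-\psi\ge0$ and $\psi''$ is bounded, we have $(\psi')^2\le C(1-\psi)$. Differentiate along a unit direction whose $y_j$-block has norm $z_j$. Then $|\dot q_j|\le C\sqrt{1-q_j}\,z_j$ and $|\ddot q_j|\le Cz_j^2$. By (6), (7) and Cauchy–Schwarz,
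$$\|\dot w\|_1\le C\sum_jA_j\sqrt{1-q_j}\,z_j\le C,$$
$$\|\ddot w\|_1\le C\sum_jz_j^2+C\sum_{i<j}A_{ij}\sqrt{(1-q_i)(1-q_j)}\,z_iz_j\le C.$$
This proves the claim, and part 2 follows from the product rule. The Hessian of $F_0$ is block diagonal with bounded blocks. Also $F_0(0)=0$, $\nabla F_0(0)=0$ and $F_0\ge-10^6k$. This gives part 1.

**Part 3.** We first prove the following implication for any unit vector $v$:
$$\mu\ge256\ \text{ and }\ \big\|z-\mu\nabla_z\langle\chi(z),v\rangle\big\|\le1\quad\Longrightarrow\quad\langle\chi(z),v\rangle>0.9.\tag{8}$$
Let $\varrho=\sqrt{1+\|z\|^2}$ and $t=\langle\chi(z),v\rangle$. The gradient in (8) is $(v-t\chi(z))/\varrho$. Taking inner products of the vector in (8) with $\chi(z)$ and with $v$ gives
$$\varrho-\varrho^{-1}-\mu t\varrho^{-3}\le1,\qquad\mu(1-t^2)\le\varrho(\varrho t+1).$$
The first inequality implies $\varrho\le2+\mu^{1/4}$. The second then gives
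$$1-t^2\le(2+\mu^{1/4})(3+\mu^{1/4})/\mu<0.19,$$
so $|t|>0.9$. Since $\varrho^{-2}\le1-t^2$, we also have $\varrho>2$. If $t<-0.9$, then $\varrho t+1<0$, contradicting the second inequality. This proves (8).

Now suppose that $\|\nabla F(x)\|\le1$. We have $\nabla_{y_j}F=y_j-\mu_j\nabla_{y_j}t_j$, where
$$\mu_j=10^6\phi'(t_j)+300\,w_j\psi(s_j)+300\,\psi'(t_j)\sum_l\frac{\partial w_l}{\partial q_j}\big[s_l+\psi(s_l)(1+t_l)\big].$$
By (6), the last term is at most $300\cdot3\cdot2\cdot3.1=5580$ in absolute value. If $t_j\ge0.2$, the first term is at least $30000$, so (8) gives $t_j>0.9$. Hence every $q_j$ is $0$ or $1$, and every $\psi'(t_j)$ is $0$.

Suppose that some $t_j<0.2$, and take the first such $j$. Then $w_j=1$ and all other weights vanish, so
$$\nabla_rF=r-300\big(1+\psi'(s_j)(1+t_j)\big)\nabla_rs_j .$$
Apply (8) with $v=u_j/\|u_j\|$ and $\mu\ge270$. It gives $s_j>0.81$, and thus $\psi(s_j)=1$. Then $\mu_j\ge300$, and (8) gives $t_j>0.9$. This is a contradiction. ∎

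### A.3 Proof of Lemma 3.6

Write the sample mean of agent $i$ as $X_i=u+\varsigma G_i$, where $G_i$ is standard Gaussian and $\varsigma^2=\kappa^2/(mD)$. The deviations from the sample means are independent of $(u,X_1,\dots,X_n)$. Condition on these deviations and on all randomness of the protocol.

The protocol is now deterministic in $X_1,\dots,X_n$, and its transcript $\Pi$ takes at most $2^\beta$ values. The inputs that produce a transcript $\pi$ form a product set $\prod_i\mathcal A_i(\pi)$. We discard transcripts whose product set has measure zero. Thus
$$p(\pi\mid u)=\prod_ip_i(\pi\mid u),\qquad p_i(\pi\mid u)=\mathbb P(X_i\in\mathcal A_i(\pi)\mid u)>0,$$
and the $G_i$ are independent given $(u,\Pi)$.

**Information in the transcript.** Let $\bar G_i=\mathbb E[G_i\mid u,\Pi]$. Then $\nabla_u\ln p_i(\Pi\mid u)=\bar G_i/\varsigma$. By Jensen's inequality, for every vector $z$,
$$\langle z,\bar G_i\rangle\le\|z\|^2/2+\ln(1/p_i(\Pi\mid u)).$$
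Hence $\|\bar G_i\|^2\le2\ln(1/p_i(\Pi\mid u))$. For $i\ne j$, conditional independence gives $\mathbb E\langle\bar G_i,\bar G_j\rangle=\mathbb E\langle G_i,G_j\rangle=0$. Therefore
$$\mathbb E\|\nabla_u\ln p(\Pi\mid u)\|^2\le\frac2{\varsigma^2}\,\mathbb E\ln\frac1{p(\Pi\mid u)}\le\frac{2\beta}{\varsigma^2}.$$

We use the Gaussian log-Sobolev inequality (Gross, 1975). It states that a law with smooth positive density $\varphi$ relative to $\mathcal N(0,I/D)$ satisfies $\mathbb E\ln\varphi\le\frac1{2D}\mathbb E\|\nabla\ln\varphi\|^2$, with both expectations under that law. Applying it to each posterior of $u$ gives $I(u;\Pi)\le\beta/(D\varsigma^2)$. Also $I(u;\Pi)\le I(u;X_1,\dots,X_n)\le n/(2\varsigma^2)$. So
$$I(u;\Pi)\le\varsigma^{-2}\min\{n,\beta/D\}.\tag{9}$$

**Adding one agent's data.** Define a reference law for $(u,\Pi,X_i)$ as follows. Draw $u$ and $\Pi$ independently from their marginals. Then draw $X_i$ from $\mathcal N(0,\varsigma^2I)$ conditioned on $\mathcal A_i(\Pi)$. The density of the true law relative to this one is
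$$\mathcal L_i=\frac{p(\Pi\mid u)}{p(\Pi)}\cdot\exp\Big(\frac{\langle u,G_i\rangle}\varsigma+\frac{\|u\|^2}{2\varsigma^2}\Big)\cdot\frac{p_i(\Pi\mid0)}{p_i(\Pi\mid u)} .$$

We bound the expected maximum over $i$ of the logarithm of each factor.

- The first factor does not depend on $i$, and it contributes $I(u;\Pi)$.
- The second contributes at most $\sqrt{2\ln n}/\varsigma+1/(2\varsigma^2)\le\varsigma^{-2}+\ln n$.
- Given $u$, the third has mean $\sum_\pi p_i(\pi\mid0)\prod_{j\ne i}p_j(\pi\mid u)=1$. So it contributes at most $\ln n$.

Thus
$$\mathbb E\max_i\ln\mathcal L_i\le I(u;\Pi)+\varsigma^{-2}+2\ln n.\tag{10}$$

Add the zero vector to each list. Under the reference law, a vector $z$ listed by agent $i$ is independent of $u$. Hence, for $\mu>0$,
$$\mathbb E\big[e^{\mu\langle z,u\rangle}/\mathcal L_i\big]\le e^{\mu^2/(2D)}.$$
Sum over the at most $2nQ$ listed vectors, and apply Jensen's inequality and (10). This gives
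$$\mu\,\mathbb EZ\le\frac{\mu^2}{2D}+I(u;\Pi)+\varsigma^{-2}+3\ln(2nQ).$$
Substitute (9), average over the conditioning, and optimize over $\mu$. ∎

### A.4 Proof of Lemma 3.7

**Validity of the instances.** Let $\mathcal G$ be the event that all $\|u_j\|\in[0.9,1.1]$. In Family II, we also require $\|\xi_j^i\|\le1.1\kappa$ and $\|\bar\xi_j\|\le1.1\kappa/\sqrt n$ for all $i,j$, where $\bar\xi=\frac1n\sum_i\xi^i$. Gaussian norm concentration and the dimension condition give $\mathbb P(\mathcal G)\ge7/8$. We check the assumptions on $\mathcal G$.

Before scaling, the average objective is $F$ in Families I and III, and $F+U_{\bar\xi}$ in Family II. Since $\kappa^2\le n/(5C_0^2)$ in Family II, the value, gradient and Hessian of $U_{\bar\xi}$ have norm at most $1/2$.

After scaling, the smoothness constant is at most $2C_0a/h_k\le4C_0\gamma L\le L$. The initial gap is at most $2C_0kah_k\le\Delta$. Lemma 3.5 also gives $\|\nabla f_i(0)\|\le\sqrt n\,\epsilon$ in each family. By part 3 of that lemma,
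$$t_k\le0.1\quad\Longrightarrow\quad\|\nabla f\|>a/2.\tag{11}$$

For the moduli, part 2 of Lemma 3.5 gives
$$\|\nabla U_\xi(x)-\nabla U_\xi(x')\|\le2C_0\max_j\|\xi_j\|\,\min\{1,\|x-x'\|\}.$$
Put $\vartheta=\min\{1,\|\theta-\theta'\|/h_k\}$.

- In Family I, $\mathbb E\max_j\|\xi_j\|^2\le\kappa^2(1+\sqrt{2k/D})\le4\kappa^2$. So the noise has root mean square at most $2C_0a\kappa=\omega(h_k)/2\le\sigma$. Its increments have root mean square at most $\omega(h_k)\vartheta$.
- In Family II, the increments of $\nabla(f_i-f)$ are at most $5C_0a\kappa\vartheta\le\nu(h_k)\vartheta$, because $\kappa^2\le8\cdot10^4H_k$.
- In Family III, they are at most $6n_0C_0a\vartheta\le\nu(h_k)\vartheta$, because $H_k>1/2$.

By (1), Assumptions 2.2 and 2.3 hold. Outside $\mathcal G$ we still run the protocol, halting it if it would exceed its budget. All probabilities below are under the original Gaussian laws, without conditioning on $\mathcal G$.

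**An ideal execution.** We define an execution with stages $j=1,\dots,k$. During stage $j$, answer queries after replacing $\phi(t_l)$ and $q_l$ by $0$ for all $l\ge j$. This makes $w_l=0$ for $l>j$.

The stage ends with the first tick in which some query has $s_j>0.2$. In Family III, only queries of agent 2 count for this purpose. A round is assigned to the stage of the preceding tick. After stage $k$, queries receive their true answers.

In stage $j$, the password $v_j$ appears only in the $j$th term of $P$. That term and its gradient vanish when $s_j\le0.2$. Hence all queries up to and including the last tick of stage $j$ are unaffected by the value of $v_j$. The same is true of the output if stage $j$ never ends.

By Hoeffding's inequality, each such point has $t_j>0.1$ with probability at most $e^{-d_0/200}$. A union bound shows that, with probability at least $7/8$, this happens for no $j$ and no such point. Call this event $\mathcal E$.

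On $\mathcal E$, the replacements change no answer, so the ideal and true executions coincide. If in addition stage $k$ never ends, the output has $t_k\le0.1$.

Suppose that all stages end with probability at most $1/4$. Then with probability at least $1/2$, both $\mathcal G$ and $\mathcal E$ hold and stage $k$ never ends. By (11), $\mathbb E[\mathbf 1_{\mathcal G}\|\nabla f(\widehat\theta)\|]\ge a/4$, contradicting $(a/5)$-accuracy. We conclude that
$$\mathbb P(\text{all $k$ stages end})>1/4.\tag{12}$$
Each stage takes at least one tick, so $\tau\ge k$.

**Many stages are cheap.** Call a stage *cheap* if it ends, lasts at most $4\tau/k$ ticks, and contains at most $\beta$ bits. At most $k/4$ stages exceed the time limit. By the definition of $\beta$, at most $k/4$ exceed the bit limit. So if all stages end, at least $k/2$ are cheap. By (12), some stage $j$ is cheap with probability greater than $1/8$.

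**The cost of one stage.** Condition on the protocol's randomness and on all keys, passwords and noise blocks with index less than $j$, for all samples. This fixes the execution before stage $j$. It leaves $u_j$ and the noise blocks of index $j$ with their original laws.

Simulate stage $j$ with the $j$th term of $P$ deleted. Stop after $\lfloor4\tau/k\rfloor$ ticks, or just before more than $\beta$ bits would be written. If the stage is cheap, this simulation reproduces all its queries, including one with $\langle\chi(r),u_j\rangle>0.2$.

In Family I, a simulated answer depends on the remaining randomness only through $u_j+\xi_j$ for the sample used. An agent touches at most $m=\lfloor4\tau/k\rfloor$ samples. Their $j$th noise blocks are i.i.d., even for samples used in earlier stages. We may therefore draw $m$ such blocks in advance and assign them in order of first use. In Family II, agent $i$ sees only $u_j+\xi_j^i$, so we take $m=1$.

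In both cases the simulation is a protocol as in Lemma 3.6. Each agent lists the vectors $\chi(r)$ of its at most $\tau$ queries. If (I) or (II) fails, then $\kappa>0$, and the lemma and the dimension condition give
$$(\mathbb EZ)^2\le2\cdot10^{-4}+\frac{6\ln(2n\tau)}D\le\frac1{1600}.$$
By Markov's inequality, the stage is cheap with probability at most $5\,\mathbb EZ\le1/8$. This is a contradiction.

In Family III, the simulated queries of agent 2 depend on $u_j$ only through the transcript. They therefore belong to a fixed set of at most $2^\beta\tau$ points. Each point has $s_j>0.2$ with probability at most $e^{-D/50}$. If $\beta<D/100$, the stage is cheap with probability at most $\tau e^{-D/100}\le1/8$, again a contradiction. ∎
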